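# The Exact Worst-Case Perturbation of the FINE Eigenvector under Arbitrary Label Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The FINE detector finds mislabeled data by their alignment with the first eigenvector of a class gram matrix. Its guarantee is an upper bound on the angle between this eigenvector and the clean direction, for two Gaussian classes whose label errors are independent of the features. In this paper, we let the labels be an arbitrary function of the entire dataset, with only the confusion counts fixed, and determine the worst-case angle. For two classes, it is half the largest absolute argument of an explicit convex set in the complex plane. The finite-sample error has order $\sqrt{d/N}$ for $N$ labeled instances in dimension $d$, and this rate is optimal. For any number of classes, we characterize in spectral norm all gram matrices that label noise can produce. As an application, symmetric noise of rate $\rho$ on $K\to\infty$ orthogonal classes of variance $\sigma^2$ has worst-case angle $\frac12\arcsin\big(\frac{2\rho\sigma^2\log K}{1-\rho}\big)$ up to a sharp threshold, and $\pi/2$ beyond it.

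## 1 Introduction

Labels obtained from annotators or from the web are often wrong, and the errors tend to fall on atypical or ambiguous instances. A common remedy is to detect the mislabeled data and discard them. The FINE detector of Kim et al. [1] forms the gram matrix of the features that carry a given label, extracts its first eigenvector $u$, and keeps the instances that align with $u$. It therefore relies on $u$ being close to the mean direction $v$ of the clean class.

The main theorem of [1] considers $N_1$ clean and $\tau N_1$ noisy Gaussian features in $\mathbb R^d$, with unit means at angle $\theta$ and white noise of variance $\sigma^2$. It states that, with probability $1-\delta$,

$$
\|uu^\top-vv^\top\|\le \frac{3\tau\cos\theta+O(\sigma^2\sqrt{(d+\log(4/\delta))/N_1})}{1-\tau(\sin\theta+3\cos\theta)-O(\sigma^2\sqrt{(d+\log(4/\delta))/N_1})}. \tag{1}
$$

Classical perturbation theory can sharpen Eq. (1), and Zou and Xia [2] recently computed the population behavior of FINE exactly in this model. However, these analyses need the labeled features to remain Gaussian within each true class. This fails once the chance of a label error depends on the instance. Bounds from robust statistics allow such dependence, but they do not identify the size of the perturbation or the point at which the eigenvector is lost.

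We determine both. Our contributions are as follows:

- For two classes, we give the exact worst-case perturbation over all labelings with given confusion counts, with a two-sided finite-sample bound (Theorem 1). Neither the noise rate nor the variance has to be small.
- For any number of Gaussian classes with arbitrary covariances, we show that the attainable gram matrices approximate an explicit convex set (Theorem 2). For $K$ balanced classes, the error is at most of order $\sqrt{(d+K)/N}\,\log K$.
- We recover Eq. (1) with a bias at least three times smaller. We also correct its dependence on $\sigma$ and prove the corrected rate optimal (Section 4.1).
- We obtain closed forms for the effect of feature-dependent noise, including a sharp breakdown threshold for many classes (Sections 4.2 and 4.3).

**Organization.** Section 2 reviews earlier work. Section 3 states the model and the main theorems, Section 4 applies them to three noise settings, and Section 5 concludes. The proofs are in the Appendix.

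## 2 Related Works

**Eigenvector-Based Detectors.** The closest works are Kim et al. [1] and Zou and Xia [2]. The latter derived the population gap between the clean and noisy FINE scores, and proposed a discriminative variant with a finite-sample guarantee. Their two-class analysis assumes that corruption depends only on the true label and that clean instances form a majority. We make neither assumption.

**Eigenvector Perturbation.** The Davis–Kahan theorems [3, 4] bound the rotation of an eigenvector by the norm of a perturbation. Seelmann [5] obtained the sharp version for semidefinite perturbations, whose $\frac12\arcsin$ profile reappears in Theorem 3. For independent noise, Cai and Zhang [6] gave optimal rates, and Benaych-Georges and Nadakuditi [7] gave exact high-dimensional limits. Li et al. [8] studied an adversary who modifies the features under an energy budget. In our problem the features are untouched, and the set of possible perturbations is a random object that must first be identified.

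**Data-Dependent Selection.** Stability and resilience conditions [9, 10] bound the moments of all subsets of a sample, up to constants. Work on data missing not at random [11, 12] designs estimators under selection bias. Blanc et al. [13] and Blanc and Valiant [14] compared adversaries who see the sample with those who do not. The general equivalence in [14] subsamples $n$ points from a sample of order $n^4$. Theorem 2 is a comparison of this kind for the gram matrix, with no subsampling and a sample size linear in $d$.

**Convex Geometry and Chaining.** Our limiting sets are sums of the zonoid trimmed regions of Koshevoy and Mosler [15], whose consistency in fixed dimension is classical. Their support functions are conditional values at risk [16]. The proof of Theorem 2 uses Talagrand's majorizing measure theorem [17], with the chain cut at the sample size as in Mendelson et al. [18]. The proof of Theorem 1 uses the double-angle viewpoint of [3] and an invariant-cone condition in the spirit of Schneider and Vidyasagar [19].

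## 3 Method

In this section, we define the worst-case perturbation and the deterministic set that governs it. We focus on the instances whose observed label is $1$.

**Notations.** The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. For unit vectors, $\angle(u,v)=\arccos|\langle u,v\rangle|$. This angle satisfies the triangle inequality, and $\|uu^\top-vv^\top\|=\sin\angle(u,v)$. The letters $C$ and $c$ denote positive absolute constants that may change between lines.

**Assumption 1.** True class $k\in\{1,\dots,K\}$ has $M_k$ instances. Instance $j$ of class $k$ has feature $x_j=\mu_k+A_kg_j\in\mathbb R^d$, where $d\ge2$ and the $g_j$ are independent standard Gaussian vectors. Moreover, $\|\mu_k\|\le1$, $\|A_k\|\le\sigma$ with $\sigma>0$, and $v=\mu_1$ is a unit vector.

Fix counts $1\le N_k\le M_k$, omitting any class that never receives label $1$. Put $N=\sum_kN_k$, $M=\sum_kM_k$ and $p_k=N_k/M_k$.

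**Definition 1** (Worst-Case Perturbation). A set $S$ of instances is *admissible* if it contains exactly $N_k$ instances of each class $k$. Its gram matrix is $\hat\Sigma_S=\frac1N\sum_{j\in S}x_jx_j^\top$. We define

$$
\hat\Theta=\max\{\angle(u,v): S\text{ is admissible and } u\text{ is a first eigenvector of }\hat\Sigma_S\}.
$$

The set $S$ of instances labeled $1$ may thus be chosen after seeing all features.

**Definition 2** (Attainable Set). A *rule of rate $p$* is a measurable function $\eta$ of a standard Gaussian vector, with values in $[0,1]$ and mean $p$. The *attainable set* is

$$
\mathcal Z=\Big\{\sum_k\frac{M_k}{N}\,\mathbb E\big[\eta_k(g)(\mu_k+A_kg)(\mu_k+A_kg)^\top\big]:\ \eta_k\text{ has rate }p_k\Big\}.
$$

This set is convex and compact, since the rules of a given rate form a convex, weakly compact subset of $L^2$. For $\delta\in(0,1)$, our error terms are

$$
L=\log\frac{eM}{N},\qquad s=\sigma\sqrt L+\sigma^2L,\qquad D=d+K+\log\frac1\delta,\qquad
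\varepsilon=C_0\Big(s\sqrt{\frac DN}+\sigma^2\frac DN\Big),
$$

where $C_0\geq 1$ is a sufficiently large absolute constant.

### 3.1 Alignment Analysis for Two Classes

We first take the feature model of [1].

**Assumption 2.** $K=2$, $A_1=A_2=\sigma I$, and $\mu_2$ is a unit vector with $\langle\mu_2,v\rangle=\cos\theta$.

Write $\tau=N_2/N_1$. Identify a plane $\Pi$ containing both means with $\mathbb C$, so that $\mu_1=1$ and $\mu_2=e^{i\theta}$. Let $G=G_1+iG_2$ with $G_1,G_2$ independent standard normal variables, and define the compact convex set

$$
Z=\Big\{\frac{M_1}N\,\mathbb E\big[\eta_1(G)(1+\sigma G)^2\big]+\frac{M_2}N\,\mathbb E\big[\eta_2(G)(e^{i\theta}+\sigma G)^2\big]:\ \eta_k\text{ has rate }p_k\Big\}\subset\mathbb C .
$$

We take $|\arg z|\in[0,\pi]$, with $|\arg0|=\pi$.

**Theorem 1 (Exact worst-case perturbation towards the clean direction).** *Under Assumptions 1 and 2, let*

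$$
\Theta=\frac12\max_{z\in Z}|\arg z|,\qquad \kappa=\operatorname{dist}(0,\partial Z).
$$

*If $\kappa>0$, then with probability at least $1-\delta$,*

$$
|\hat\Theta-\Theta|\le\frac{5\varepsilon}{\kappa}. \tag{2}
$$

*In particular, every admissible labeling satisfies $\|uu^\top-vv^\top\|\le\sin\Theta+5\varepsilon/\kappa$, and some admissible labeling satisfies $\|uu^\top-vv^\top\|\ge\sin\Theta-5\varepsilon/\kappa$.*

Theorem 1 reduces a maximum over exponentially many eigenvectors in $\mathbb R^d$ to planar geometry. The number $\Theta$ depends only on $\theta,\sigma,\tau,p_1,p_2$, and the support function of $Z$ is given by two-dimensional Gaussian integrals. Complete breakdown, $\Theta=\pi/2$, occurs exactly when $Z$ meets $(-\infty,0]$. The theorem covers both sides of this transition and excludes only the case $0\in\partial Z$.

### 3.2 Alignment Analysis for Any Number of Classes

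The probabilistic part of Theorem 1 holds much more generally.

**Theorem 2 (Gram matrices produced by label noise).** *Under Assumption 1, the following hold.*

*(a) With probability at least $1-\delta/2$, every admissible $S$ has some $\Sigma\in\mathcal Z$ with $\|\hat\Sigma_S-\Sigma\|\le\varepsilon$.*

*(b) For each fixed $\Sigma\in\mathcal Z$, with probability at least $1-\delta/2$, some admissible $S$ satisfies $\|\hat\Sigma_S-\Sigma\|\le\varepsilon$.*

*(c) Suppose that $\kappa_*=\min_{\Sigma\in\mathcal Z}(\lambda_1(\Sigma)-\lambda_2(\Sigma))>0$, and let $u(\Sigma)$ be the first eigenvector of $\Sigma$. With probability at least $1-\delta$,*

$$
\Big|\hat\Theta-\max_{\Sigma\in\mathcal Z}\angle(u(\Sigma),v)\Big|\le\frac{\pi\varepsilon}{\kappa_*}.
$$

Up to $\varepsilon$, an adversary who sees the whole dataset can therefore produce only the gram matrices of ordinary instance-dependent noise. For balanced classes, $M/N=K$, and this ratio enters only through $L=\log(eK)$. If the counts also depend on the data, a union bound applies with $\delta/\prod_kM_k$ in place of $\delta$.

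## 4 Applications

### 4.1 Feature-Independent Label Noise

Suppose the labels are independent of the features given the true class, as in [1]. After conditioning on the labels, we may take $M_k=N_k$. Then $L=1$ and $Z=\{z_0/(1+\tau)\}$, where

$$
z_0=1+\tau e^{2i\theta}.
$$

Theorem 1 gives, with probability at least $1-\delta$,

$$
\Big|\angle(u,v)-\tfrac12|\arg z_0|\Big|\le C\,\frac{1+\tau}{|z_0|}\Big((\sigma+\sigma^2)\sqrt{\frac DN}+\sigma^2\frac DN\Big). \tag{3}
$$

This special case also follows from classical tools, and its population value is implicit in [2]. We record it for comparison with Eq. (1). If $\theta\in[0,\pi/2]$ and the denominator of Eq. (1) is positive, then

$$
\sin\Theta\le\tfrac12\tan2\Theta=\frac{\tau\sin\theta\cos\theta}{1+\tau\cos2\theta}\le\frac13\cdot\frac{3\tau\cos\theta}{1-\tau(\sin\theta+3\cos\theta)} .
$$

Eq. (3) contains a term linear in $\sigma$, which comes from products of the means with the noise and is absent from Eq. (1). This term is necessary.

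**Proposition 1 (Optimality of the rate).** *Under Assumptions 1 and 2, let $M_k=N_k$, $\theta=\pi/2$ and $\tau\le1/2$, so that $\Theta=0$ and $\kappa\ge1/3$. Take $\delta=0.1$ and suppose $\varepsilon\le1$. With probability at least $0.7$,*

$$
\|uu^\top-vv^\top\|\ge c(\sigma+\sigma^2)\sqrt{d/N}\ge c'\varepsilon .
$$

Hence Eq. (1) cannot hold with absolute constants as $\sigma\to0$. For bounded $M/N$, the dependence of Eq. (2) on $\sigma$, $d$ and $N$ cannot be improved in general.

### 4.2 Feature-Dependent Label Noise

Let $\mathrm{CVaR}_p(Y)$ be the mean of the upper $p$-fraction of the law of $Y$ (Appendix A.1). With $\varphi$ and $\Phi$ the standard normal density and distribution function, put

$$
c_1(p)=\mathrm{CVaR}_p(G_1)=\frac{\varphi(\Phi^{-1}(p))}{p},\qquad c_2(p)=\mathrm{CVaR}_p(G_1^2-G_2^2),
$$

$$
r_1=2\sigma\big(c_1(p_1)+\tau c_1(p_2)\big),\qquad r_2=\sigma^2\big(c_2(p_1)+\tau c_2(p_2)\big).
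$$

**Proposition 2 (Closed-form bounds).** *Let $\Psi(r)=\frac12\min\{\pi,\ |\arg z_0|+\arcsin(r/|z_0|)\}$ for $0\le r<|z_0|$, and $\Psi(r)=\pi/2$ otherwise. Then*

$$
\Psi\big(\max\{r_1-r_2,\ r_2\}\big)\le\Theta\le\Psi(r_1+r_2).
$$

The two radii differ by a factor of at most $3$, and they agree to leading order as $\sigma\to0$. For example, take two balanced orthogonal classes and flip a fixed fraction $\rho<1/2$ of each. Random flips cause no bias, whereas the worst flips give

$$
\Theta=\frac{2\varphi(\Phi^{-1}(\rho))}{1-2\rho}\,\sigma+O(\sigma^2).
$$

### 4.3 Symmetric Noise with Many Classes

The experiments of [1] include $80\%$ symmetric noise, where noisy instances are the majority and Eq. (1) does not apply. For this confusion matrix, the worst case has a simple limit.

**Theorem 3 (Sharp threshold for many classes).** *Consider a sequence of models satisfying Assumption 1 with equal class sizes and $A_k=\sigma I$. Let $p_1=1-\rho$ and $p_k=\rho/(K-1)$ for $k\ge2$, with $\rho\in(0,1)$ fixed. Suppose that*

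$$
K\to\infty,\qquad \frac{d+K}N\to0,\qquad \Big\|\frac1K\sum_k\mu_k\mu_k^\top\Big\|\to0,\qquad 2\sigma^2\log K\to\gamma\in[0,\infty).
$$

*Put $\beta=\gamma\rho/(1-\rho)$. Then, in probability,*

$$
\hat\Theta\to\begin{cases}\frac12\arcsin\beta,&\beta<1,\\[2pt] \pi/2,&\beta>1.\end{cases}
$$

The condition on the means holds for orthonormal vectors and for a regular simplex. With feature-independent labels, the angle tends to zero for every $\rho<1$, by Theorem 2 with $M_k=N_k$. With arbitrary labels and the same confusion matrix, the worst-case angle rises to $\pi/4$ and then jumps to $\pi/2$ at $\rho=1/(1+\gamma)$.

## 5 Conclusion

This paper determines how far label noise with given confusion counts can rotate the FINE eigenvector. The answer is a planar formula for two classes, a variational formula for any number of classes with an eigengap, and a closed form in the many-class limit.

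As in [1], the features are Gaussian and do not change with the labels. We do not claim that the powers of $L$ in $\varepsilon$ are optimal, and we do not determine the exact worst case when $d$ is proportional to $N$.

## Appendix A: Theoretical Guarantees

### A.1 Preliminaries

**Conditional Value at Risk [16].** Let $Y$ be integrable and $0<p<1$. A *$p$-threshold* of $Y$ is a number $t$ with $\mathbb P(Y>t)\le p\le\mathbb P(Y\ge t)$. For any such $t$,

$$
\mathrm{CVaR}_p(Y):=\max_{0\le\eta\le1,\ \mathbb E\eta=p}\frac{\mathbb E[\eta Y]}p=t+\frac{\mathbb E(Y-t)_+}{p}.
$$

The maximum is attained by a function of $Y$. Also, $\mathrm{CVaR}_1(Y)=\mathbb EY$. This functional is sublinear and depends only on the law of $Y$.

**Bernstein's Inequality [20].** If independent variables $f_j$ satisfy $\sum_j\mathbb E|f_j|^r\le r^rVb^{r-2}$ for all integers $r\ge2$, then $|\sum_j(f_j-\mathbb Ef_j)|\le C(\sqrt{Vt}+bt)$ with probability at least $1-2e^{-t}$.

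**Gaussian Inequalities [20, 21].** *Isoperimetry:* if a closed set has standard Gaussian measure at least $1/2$, its closed $\sqrt{2t}$-neighborhood has measure at least $1-e^{-t}$. *Hypercontractivity:* a variable $f$ in the $m$-th Wiener chaos satisfies $\|f\|_{L^r}\le(r-1)^{m/2}\|f\|_{L^2}$ for $r\ge2$.

**Nets and Davis–Kahan [4].** There is a set of at most $9^d$ unit vectors $a$ such that $\|B\|\le2\max_a|a^\top Ba|$ for every symmetric $B$. For symmetric $B$ and $B'$, the sine of the angle between their first eigenvectors is at most $2\|B-B'\|/(\lambda_1(B)-\lambda_2(B))$.

**Majorizing Measures [17].** Every bounded subset $T$ of a Euclidean space has nested partitions $\mathcal A_n$, with at most $2^{2^n}$ cells, such that $\sum_{n\ge0}2^{n/2}\Delta_n(W)\le C\,\mathbb E\sup_{U\in T}\langle g,U\rangle$ for all $W\in T$. Here $g$ is standard Gaussian and $\Delta_n(W)$ is the diameter of the cell of $\mathcal A_n$ containing $W$.

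We apply this to $\mathcal B=\{W=W^\top:\|W\|_*\le1\}$ with the Frobenius norm. A standard Gaussian $d\times d$ matrix has expected norm at most $2\sqrt d$, so

$$
\sum_{n\ge0}2^{n/2}\Delta_n(W)\le C\sqrt d\qquad(W\in\mathcal B). \tag{4}
$$

**Planar Compression.** For orthonormal $a,e\in\mathbb R^d$ and symmetric $B$, define

$$
z_{a,e}(B)=a^\top Ba-e^\top Be+2i\,a^\top Be .
$$

Then $z_{a,e}(xx^\top)=(\langle x,a\rangle+i\langle x,e\rangle)^2$ and $z_{a,e}(I)=0$. Suppose the compression of $B$ to $\operatorname{span}(a,e)$ has eigenvalues $\lambda\ge\lambda'$ and first eigenvector $a\cos\phi+e\sin\phi$. By linearity,

$$
z_{a,e}(B)=(\lambda-\lambda')\exp(2i\phi),\qquad\text{and so}\qquad |z_{a,e}(B)|\le2\|B\|. \tag{5}
$$

### A.2 Proof of Theorem 1

We use Theorem 2, which is proved independently in Appendix A.3. The following lemma controls all directions outside $\Pi$ by the two extreme directions inside it.

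**Lemma 1 (Reduction to the plane).** *Under Assumptions 1 and 2, let $a=\exp(i\alpha)\in\Pi$, $0<\psi<\pi/4$ and*

$$
\ell_\pm(z)=\pm\operatorname{Im}z\,\cos2\psi-\operatorname{Re}z\,\sin2\psi .
$$

*Suppose that both $\ell_+$ and $\ell_-$ are at most $-r$ on $\exp(-2i\alpha)Z$. Then $\ell_+(z_{a,e}(\Sigma))\le-r$ for every $\Sigma\in\mathcal Z$ and every unit vector $e\in\mathbb R^d$ orthogonal to $a$.*

*Proof.* Let $a'=ia\in\Pi$, write $\mu_k=m_ka+n_ka'$, and put $t=\langle a',e\rangle\in[-1,1]$. For a feature $x$ of class $k$, the variable $\langle x,a\rangle+i\langle x,e\rangle$ has the law of $m_k+itn_k+\sigma G$. Therefore

$$
\ell_+(z_{a,e}(\Sigma))\le H(t):=\sum_{k}\frac{N_k}N\,\mathrm{CVaR}_{p_k}\Big(\ell_+\big((m_k+itn_k+\sigma G)^2\big)\Big).
$$

For real $x_1,x_2$,

$$
\ell_+((x_1+ix_2)^2)=2x_1x_2\cos2\psi+(x_2^2-x_1^2)\sin2\psi,
$$

which is convex in $x_2$. Thus $H$ is a supremum of convex functions of $t$, and $H(t)\le\max\{H(1),H(-1)\}$.

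The law of $G$ is invariant under rotation and conjugation, and $m_k+in_k=\exp(-i\alpha)\mu_k$. Hence $H(\pm1)$ is the maximum of $\ell_\pm$ on $\exp(-2i\alpha)Z$. ∎

*Proof of Theorem 1.* If $3\varepsilon\ge\kappa$, then $5\varepsilon/\kappa>\pi/2$ and the claim is trivial. Assume $3\varepsilon<\kappa$.

*Upper bound.* If $0\in Z$, then $\Theta=\pi/2\ge\hat\Theta$. Otherwise, the closed $3\varepsilon$-neighborhood $Z'$ of $Z$ is compact, convex and avoids $0$. Its arguments therefore form an arc $[2\alpha-2\psi,2\alpha+2\psi]$ modulo $2\pi$, with $|\alpha|\le\pi/2$ and $0<\psi<\pi/4$.

Both $\ell_\pm$ are nonpositive on $\exp(-2i\alpha)Z'$. They are linear functionals of norm one, so Lemma 1 applies with $r=3\varepsilon$. On the event of Theorem 2(a), Eq. (5) gives

$$
\ell_+(z_{a,e}(\hat\Sigma_S))\le-3\varepsilon+2\varepsilon<0
$$

for every admissible $S$ and every unit $e\perp a$.

Up to sign, write a first eigenvector of $\hat\Sigma_S$ as $u=a\cos\phi+e\sin\phi$ with $\phi\in[0,\pi/2]$. By Eq. (5), the left side above is a nonnegative multiple of $\sin(2\phi-2\psi)$. Hence $\phi<\psi$. Since $\angle(a,v)=|\alpha|$,

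$$
\hat\Theta\le\min\Big\{\frac\pi2,\ |\alpha|+\psi\Big\}=\frac12\max_{z\in Z'}|\arg z|\le\Theta+\frac12\arcsin\frac{3\varepsilon}\kappa .
$$

*Lower bound.* Choose $z^*\in Z$ with $|\arg z^*|=2\Theta$ and $|z^*|\ge\kappa$. If $0\notin Z$, any maximizer works. If $0\in Z$, take $z^*=-\kappa$.

Apply the rules that produce $z^*$ to the projection of $g$ onto $\Pi$, and let $\Sigma^*\in\mathcal Z$ be the resulting matrix. The component of a feature orthogonal to $\Pi$ is centered and independent of this projection, so $\Pi$ is invariant under $\Sigma^*$. By Eq. (5), the restriction of $\Sigma^*$ to $\Pi$ has eigenvalues $\lambda>\lambda'$ with $\lambda-\lambda'=|z^*|$. Its unit eigenvector $y$ for $\lambda'$ satisfies $\angle(y,v)=\pi/2-\Theta$.

Take $S$ from Theorem 2(b) for $\Sigma^*$, and let $(\hat\lambda,u)$ be a first eigenpair of $\hat\Sigma_S$. Then

$$
\hat\lambda\ge\lambda-\varepsilon,\qquad (\hat\lambda-\lambda')\langle y,u\rangle=y^\top(\hat\Sigma_S-\Sigma^*)u .
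$$

Thus $|\langle y,u\rangle|\le\varepsilon/(\kappa-\varepsilon)\le3\varepsilon/(2\kappa)$, and

$$
\hat\Theta\ge\angle(u,y)-\angle(y,v)\ge\Theta-\arcsin\frac{3\varepsilon}{2\kappa}.
$$

A union bound and the inequality $\arcsin x\le\pi x/2$ finish the proof. ∎

### A.3 Proof of Theorem 2

Put $Y_j=x_jx_j^\top-\mathbb Ex_jx_j^\top$, and $q_j(W)=\langle W,Y_j\rangle$ for symmetric $W$. Let $\Sigma_0=\sum_k\frac{N_k}N(\mu_k\mu_k^\top+A_kA_k^\top)$. Every admissible $S$ satisfies

$$
N(\hat\Sigma_S-\Sigma_0)=\sum_{j\in S}Y_j.
$$

When $j$ and $k$ appear together, $k$ is the class of instance $j$. We need three lemmas.

**Lemma 2 (Moments on a selected set).** *Let $\xi_j\in[0,1]$ be random variables with $\sum_j\mathbb E\xi_j\le2N$. For every $r\ge1$,*

$$
\sum_j\mathbb E\big[\xi_j|q_j(W)|^r\big]\le4N\,(4rs\|W\|_F)^r .
$$

*In particular, $|\langle W,\Sigma-\Sigma_0\rangle|\le16s\|W\|_F$ for all $\Sigma\in\mathcal Z$.*

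*Proof.* The first and second chaos components of $q_j(W)$ have $L^2$ norms at most $2\sigma\|W\|_F$ and $\sqrt2\sigma^2\|W\|_F$. Hypercontractivity gives $\|q_j(W)\|_{L^{2Lr}}\le4rs\|W\|_F$.

Apply Hölder's inequality with exponent $2L$ jointly to the sum and the expectation. The left side is at most

$$
(2N)^{1-1/(2L)}M^{1/(2L)}(4rs\|W\|_F)^r,
$$

and $(M/N)^{1/(2L)}\le\sqrt e<2$. For the last claim, take $r=1$ and $\xi_j=\eta_k(g_j)$. ∎

**Lemma 3 (Decomposition).** *Let $\omega(n,t)=(\sigma+\sigma^2)\sqrt{nt}+\sigma^2t$. For a fixed set $J$ of at most $n$ instances, with probability at least $1-e^{-t}$ we can write*

$$
\sum_{j\in J}Y_j=P+Q,\qquad\|P\|\le C\omega(n,d),\qquad\|Q\|_F\le C\omega(n,d+t).
$$

*Proof.* For a unit vector $a$, the sum $\sum_{j\in J}q_j(aa^\top)$ has two parts. One is a centered Gaussian of variance at most $4\sigma^2n$. The other is a sum of at most $n$ independent centered $\chi_1^2$ variables with weights at most $\sigma^2$. The Gaussian tail bound, Bernstein's inequality and a net show that the closed event $\|\sum_JY_j\|\le C\omega(n,d)$ has probability at least $1/2$.

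On this event, the matrix $X$ with rows $x_j^\top$, $j\in J$, satisfies $\|X\|^2\le C(n+\sigma^2n+\sigma^2d)$. By isoperimetry, with probability at least $1-e^{-t}$ we have $X=X'+E$, where $X'$ belongs to the event and $\|E\|_F\le\sigma\sqrt{2t}$.

Take $P=X'^\top X'-\mathbb E[X^\top X]$ and $Q=X^\top X-X'^\top X'$. Then

$$
\|Q\|_F\le2\|X'\|\|E\|_F+\|E\|_F^2\le C\omega(n,d+t).\qquad∎
$$

There are at most $\binom MN\le e^{NL}$ admissible sets. Apply Lemma 3 to each with $t=NL+D$. With probability at least $1-e^{-D}$, all admissible $S$ satisfy

$$
\sum_{j\in S}Y_j=P_S+Q_S,\qquad\|P_S\|\le C\omega(N,D),\qquad\|Q_S\|_F\le C\big(Ns+\omega(N,D)\big). \tag{6}
$$

Next, define the sublinear functions

$$
\hat h(W)=\max_{S\text{ admissible}}\sum_{j\in S}q_j(W),\qquad h(W)=N\max_{\Sigma\in\mathcal Z}\langle W,\Sigma-\Sigma_0\rangle .
$$

Class $k$ contributes $N_k\,\mathrm{CVaR}_{p_k}(q_j(W))$ to $h(W)$, where $j$ is any of its instances.

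**Lemma 4 (Uniform bound on the support function).** *If $D\le N$, then with probability at least $1-2e^{-D}$,*

$$
\hat h(W)\le h(W)+Cs\sqrt{ND}\qquad\text{for all }W\in\mathcal B.
$$

*Proof. Step 1: an empirical process.* For classes with $p_k<1$, fix a $p_k$-threshold $t_k(W)$ of $q_j(W)$. For these classes, put $\bar N_k=\min\{N_k,M_k-N_k\}\ge1$ and $\bar p_k=\bar N_k/M_k$. Define

$$
f_j(W)=\begin{cases}(q_j(W)-t_k(W))_+,&p_k\le1/2,\\ \max\{q_j(W),t_k(W)\},&1/2<p_k<1,\\ q_j(W),&p_k=1,\end{cases}
\qquad F(W)=\sum_j\big(f_j(W)-\mathbb Ef_j(W)\big).
$$

If $p_k<1$, the contribution of class $k$ to $\hat h$ is at most $N_kt_k+\sum_j(q_j-t_k)_+$, with the sum over that class. The expectation of this bound is its contribution to $h$. Since $\max\{q,t\}=t+(q-t)_+$, and the case $p_k=1$ is an identity,

$$
\hat h(W)\le h(W)+F(W). \tag{7}
$$

*Step 2: size and increments.* Let $W\in\mathcal B$, so that $\mathbb E|q_j(W)|\le Cs$. By Markov's inequality, $t_k(W)\ge-Cs$ if $p_k\le1/2$, and $t_k(W)\le Cs$ if $1/2<p_k<1$.

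It follows that $|f_j(W)|\le\xi_j(|q_j(W)|+Cs)$, where $\xi_j=\mathbf 1\{q_j>t_k\}$ if $p_k\le1/2$ and $\xi_j=1$ otherwise. In both cases $\mathbb E\xi_j\le2p_k$. By Lemma 2, Bernstein's inequality applies to $F(W)$ with

$$
V=CNs^2,\qquad b=Cs. \tag{8}
$$

For two matrices $W,W'$, we also have

$$
|f_j(W)-f_j(W')|\le\xi_j|q_j(W-W')|+\xi_j'|t_k(W)-t_k(W')|, \tag{9}
$$

for indicators with $\mathbb E\xi_j\le2p_k$ and $\mathbb E\xi'_j\le2\bar p_k$, chosen as follows:

- If $p_k\le1/2$, both indicate that $q_j>t_k$ at $W$ or at $W'$.
- If $1/2<p_k<1$, then $\xi_j=1$, and $\xi_j'$ indicates that $q_j<t_k$ at $W$ or at $W'$.
- If $p_k=1$, then $\xi_j=1$ and the second term is absent.

*Step 3: partitions.* We partition the matrices and their thresholds together. Since $\mathbb P(|q_j|\ge|t_k|)\ge\bar p_k$, we can scale the indicator of this event down to have mean $\bar p_k$. Lemma 2 with $r=2$ then gives $\sum_k\bar N_kt_k(W)^2\le CNs^2$. Hence the vector with coordinates

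$$
y_k(W)=\frac{t_k(W)}{s}\sqrt{\frac{D\bar N_k}{N}}\qquad(p_k<1)
$$

satisfies $\|y(W)\|_1\le C\sqrt{KD}\le CD$.

For an integer $m$, at most $2^K\binom{m+K}K\le 2^{m+2K}$ points of $\mathbb Z^K$ have $\ell_1$ norm at most $m$. Thus the vectors $y(W)$ meet at most $e^{CD}$ unit lattice cubes.

Let $n_0=\lceil\log_2D\rceil$ and $n_1=\lceil\log_2N\rceil$. For $n_0\le n\le n_1$, refine the partition $\mathcal A_n$ of Eq. (4) according to the half-open lattice cube of side $4^{n_0-n}$ that contains $y(W)$. These partitions are deterministic and nested. The number of cells at level $n$ is at most

$$
2^{2^n}e^{CD}4^{K(n-n_0)}\le e^{C2^n}.
$$

Fix a point in each cell, and let $W_n$ be the point in the level-$n$ cell of $W$.

*Step 4: chaining.* For $n_0<n\le n_1$, the points $W_n$ and $W_{n-1}$ share a cell of level $n-1$. With $\Delta=\Delta_{n-1}(W)$ and $\zeta=4^{n_0-n+1}$,

$$
\|W_n-W_{n-1}\|_F\le\Delta,\qquad|t_k(W_n)-t_k(W_{n-1})|\le\zeta s\sqrt{N/(D\bar N_k)}.
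$$

Use Eq. (9), Lemma 2, $K\le D$ and $\bar N_k\ge1$. They show that Bernstein's inequality applies to $F(W_n)-F(W_{n-1})$ with

$$
V=CNs^2(\Delta+\zeta)^2,\qquad b=Cs\big(\Delta+\zeta\sqrt{N/D}\big).
$$

The level-$n$ cell determines both points and $\Delta$. Take $t=C'2^n$ with $C'$ large, and apply a union bound over cells and levels, using Eq. (8) at level $n_0$. Recall that $2^{n_0}\le2D$ and $2^{n_1}\le2N$. With probability at least $1-e^{-D}$, for all $W\in\mathcal B$ we have $|F(W_{n_0})|\le Cs\sqrt{ND}$ and

$$
|F(W_n)-F(W_{n-1})|\le Cs\big(\sqrt N\,2^{n/2}\Delta_{n-1}(W)+2^{n_0-n}\sqrt{ND}\big).
$$

Summing with Eq. (4) gives $|F(W_{n_1})|\le Cs\sqrt{ND}$.

*Step 5: the remainder.* Let $R=W-W_{n_1}$. Then $\|R\|_*\le2$, and Eq. (4) gives $\|R\|_F\le C\sqrt{d/N}$. Since $D\le N$, we have $\omega(N,D)\le2s\sqrt{ND}\le2Ns$. On the event of Eq. (6),

$$
\hat h(R)\le\max_S\big(2\|P_S\|+\|R\|_F\|Q_S\|_F\big)\le Cs\sqrt{ND}.
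$$

Lemma 2 gives $h(-R)\le Cs\sqrt{ND}$. By sublinearity and Eq. (7),

$$
\hat h(W)\le\hat h(W_{n_1})+\hat h(R)\le h(W)+h(-R)+F(W_{n_1})+\hat h(R)\le h(W)+Cs\sqrt{ND}.\qquad∎
$$

*Proof of Theorem 2.* Note that $e^{-D}\le\delta/20$. If $D>N$, then Eq. (6) and Lemma 2 place every $\hat\Sigma_S$ and every $\Sigma\in\mathcal Z$ within $\varepsilon/2$ of $\Sigma_0$. This proves (a) and (b) in that case, so we assume $D\le N$ for these two parts.

*Part (a).* The set $\mathcal Z$ is compact and convex, and the nuclear norm is dual to the spectral norm. Therefore

$$
\min_{\Sigma\in\mathcal Z}\|\hat\Sigma_S-\Sigma\|=\max_{W\in\mathcal B}\min_{\Sigma\in\mathcal Z}\langle W,\hat\Sigma_S-\Sigma\rangle\le\frac1N\max_{W\in\mathcal B}\big(\hat h(W)-h(W)\big),
$$

and Lemma 4 applies.

*Part (b).* We select instances at random, repair the counts, and then amplify the success probability.

Let the rules $\eta_k$ produce $\Sigma$. Given the features, draw independent $\xi_j\sim\mathrm{Bernoulli}(\eta_k(g_j))$. Lemma 2, Bernstein's inequality and a net give, with probability at least $0.9$,

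$$
\Big\|\sum_j\xi_jY_j-N(\Sigma-\Sigma_0)\Big\|\le Cs\sqrt{ND}. \tag{10}
$$

Let $m_k$ be the absolute difference between $N_k$ and the number of selected instances of class $k$. If $p_k=1$, then $m_k=0$ almost surely, and we omit such classes from the sums below. Otherwise the binomial variance gives $\mathbb Em_k\le\sqrt{\bar N_k}$.

Since $\log(1/\bar p_k)\le L+\log_+(N/(M\bar p_k))$ and $\log_+^2x\le x$,

$$
\sum_k\bar N_k\log^2(1/\bar p_k)\le2NL^2+2N\le4NL^2.
$$

By the Cauchy–Schwarz and Markov inequalities, with probability at least $0.8$,

$$
m:=\sum_km_k\le10\sqrt{KN},\qquad\Lambda:=\sum_km_k\log(1/\bar p_k)\le20L\sqrt{KN}. \tag{11}
$$

Obtain an admissible $S$ by adding or deleting $m_k$ instances in each class, always choosing the smallest available indices. The added set $J_+$ and the deleted set $J_-$ depend only on $\xi=(\xi_j)$.

Conditionally on $\xi$, the $g_j$ are independent. Their densities with respect to the Gaussian law are $\eta_k/p_k$ or $(1-\eta_k)/(1-p_k)$. The joint density on $J_+\cup J_-$ is therefore at most $e^\Lambda$. Apply Lemma 3 to $J_+$ and $J_-$ with $t=\Lambda+3$. When Eq. (11) holds, with conditional probability at least $1-2e^{-3}>0.9$,

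$$
\Big\|\sum_{j\in J_\pm}Y_j\Big\|\le C\omega(m,d+\Lambda+3)\le Cs\sqrt{ND}.
$$

Together with Eq. (10), this shows that the closed set

$$
\mathcal E=\big\{(g_j)_j:\ \|\hat\Sigma_S-\Sigma\|\le Cs\sqrt{D/N}\text{ for some admissible }S\big\}
$$

has Gaussian measure at least $1/2$.

For a point of $\mathcal E$ and its set $S$, Lemma 2 gives $\|\hat\Sigma_S\|\le C(1+s)$. The matrix of features in $S$ thus has norm at most $C\sqrt N(1+\sigma\sqrt L)$. By isoperimetry, the actual data lie within distance $\sqrt{2D}$ of $\mathcal E$ with probability at least $1-e^{-D}$. Keeping $S$ fixed, a displacement of this size changes $\hat\Sigma_S$ by at most

$$
C\sigma(1+\sigma\sqrt L)\sqrt{D/N}+2\sigma^2D/N\le Cs\sqrt{D/N}.
$$

This proves (b).

*Part (c).* If $\|\hat\Sigma_S-\Sigma\|\le\varepsilon$ with $\Sigma\in\mathcal Z$, the Davis–Kahan bound shows that their first eigenvectors form an angle of at most $\pi\varepsilon/\kappa_*$. Use (a) for the upper bound, and (b) at a maximizing $\Sigma$ for the lower bound. ∎

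### A.4 Proofs for Section 4

*Proof of Proposition 1.* Here $\mathcal Z=\{\Sigma_0\}$, there is a single gram matrix $\hat\Sigma$, and the spectrum of $\Sigma_0$ has width at most $1$. By Theorem 2(a), the spectrum of $\hat\Sigma$ has width at most $3$ with probability at least $0.9$. On this event, $y=(I-vv^\top)\hat\Sigma v$ satisfies

$$
\|y\|\le\|(\hat\Sigma-\lambda_1(\hat\Sigma)I)v\|\le3\sin\angle(u,v).
$$

Conditionally on the values $\langle x_j,v\rangle$, the vector $y$ is Gaussian in $v^\perp$ with covariance $\sigma^2N^{-2}\sum_j\langle x_j,v\rangle^2\,I$.

For a small absolute $c$, we have $\mathbb P(|1+\sigma G_1|\le c(1+\sigma))\le1/20$. This follows from the Gaussian tail bound if $\sigma\le1/10$, and from the density bound otherwise. By Markov's inequality, with probability at least $0.9$, at least half of the $N_1\ge2N/3$ clean instances satisfy $|\langle x_j,v\rangle|>c(1+\sigma)$.

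In the same way, each coordinate of $y$ exceeds $1/20$ of its conditional standard deviation in absolute value with probability at least $19/20$, whatever its mean. So at least half of the $d-1$ coordinates do so with probability at least $0.9$. On the three events, $3\sin\angle(u,v)\ge c\sigma(1+\sigma)\sqrt{d/N}$.

Finally, $D\le Cd$, and $\varepsilon\le1$ implies $\sigma^2D/N\le\sigma\sqrt{D/N}$. This gives the second inequality. ∎

*Proof of Proposition 2.* The support function of $(1+\tau)Z-z_0$ in direction $e^{i\alpha}$ is

$$
\mathrm{CVaR}_{p_1}(U_1+V)+\tau\,\mathrm{CVaR}_{p_2}(U_2+V),
$$

where $U_k=2\sigma\operatorname{Re}(e^{-i\alpha}\mu_kG)$ and $V=\sigma^2\operatorname{Re}(e^{-i\alpha}G^2)$. Each $U_k$ has the law of $2\sigma G_1$, and both $V$ and $-V$ have the law of $\sigma^2(G_1^2-G_2^2)$. By sublinearity, the support function lies between $r_1-r_2$ and $r_1+r_2$.

Replacing $G$ by $-G$ shows that $V+U_k$ and $V-U_k$ have the same law. Convexity then gives $\mathrm{CVaR}_{p_k}(V)\le\mathrm{CVaR}_{p_k}(U_k+V)$, so the support function is also at least $r_2$.

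Thus $(1+\tau)Z$ lies between the closed discs centered at $z_0$ with the two stated radii. The largest value of $\frac12|\arg z|$ on such a disc of radius $r$ is $\Psi(r)$. ∎

*Proof of Theorem 3.* Take $\delta=e^{-K}$. Since $L=\log(eK)$, we have $\sigma\to0$, $s=O(1)$ and $\varepsilon\to0$. Below, matrix errors $o(1)$ are in spectral norm and uniform over rules and classes.

For $\Sigma\in\mathcal Z$, put $m_k=\mathbb E[\eta_k(g)g]/p_k$ and $T_k=\mathbb E[\eta_k(g)gg^\top]/p_k$. Then

$$
\Sigma=\sum_k\frac{N_k}N\big(\mu_k\mu_k^\top+\sigma\mu_km_k^\top+\sigma m_k\mu_k^\top+\sigma^2T_k\big).
$$

Let $P$ be an orthogonal projector of rank $r$. For $\sigma<1$, Jensen's inequality under the density $\eta_k/p_k\le1/p_k$ gives

$$
\frac{1-\sigma}2\langle P,T_k\rangle\le\log\frac{\mathbb Ee^{(1-\sigma)\|Pg\|^2/2}}{p_k}=\log\frac1{p_k}+\frac r2\log\frac1\sigma .
$$

Set $\lambda=\log(1/\sigma)/(1-\sigma)$, and let $P$ project onto the eigenspaces of $T_k$ with eigenvalues above $\lambda$. We obtain

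$$
\operatorname{tr}(T_k-\lambda I)_+\le\frac{2\log(1/p_k)}{1-\sigma}.
$$

Since $\sigma^2\lambda\to0$, it follows that $\sigma^2T_1=o(1)$. For $k\ge2$, it follows that $\sigma^2T_k=B_k+o(1)$ with $B_k\succeq0$ and $\operatorname{tr}B_k\le\gamma+o(1)$.

Because $\|m_k\|^2\le\|T_k\|$, we have $\sigma\|m_1\|\to0$. The Cauchy–Schwarz inequality also gives

$$
\Big\|\sum_{k\ge2}\frac{N_k}N\sigma\mu_km_k^\top\Big\|\le\Big\|\sum_{k\ge2}\frac{N_k}N\mu_k\mu_k^\top\Big\|^{1/2}\max_k\sigma\|m_k\|\to0.
$$

With $B$ the average of $B_2,\dots,B_K$, we conclude that

$$
\Sigma=(1-\rho)vv^\top+\rho B+o(1),\qquad B\succeq0,\qquad\operatorname{tr}B\le\gamma+o(1). \tag{12}
$$

*Upper bound.* Let $\beta<1$. By Eq. (5), $|z_{v,e}(B)|\le\operatorname{tr}B$ for every unit $e\perp v$. By Theorem 2(a) and Eq. (12), with probability tending to one,

$$
\Big|\frac{z_{v,e}(\hat\Sigma_S)}{1-\rho}-1\Big|\le\beta+o(1)
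$$

for all $S$ and $e$. Choose $e$ so that a given first eigenvector of $\hat\Sigma_S$ lies in $\operatorname{span}(v,e)$. Eq. (5) then yields $2\hat\Theta\le\arcsin\beta+o(1)$.

*Lower bound.* For a unit vector $a$, take $\eta_1\equiv p_1$ and $\eta_k(g)=\mathbf 1\{\langle g,a\rangle\ge\Phi^{-1}(1-p_k)\}$ for $k\ge2$. For these classes, $T_k=I+(\nu-1)aa^\top$ with

$$
\nu\ge\Phi^{-1}(1-p_k)^2=(2+o(1))\log K.
$$

Together with the trace bound, this gives $\sigma^2T_k=\gamma aa^\top+o(1)$. By Theorem 2(b), with probability tending to one some admissible $S$ satisfies

$$
\frac{\hat\Sigma_S}{1-\rho}=vv^\top+\beta aa^\top+o(1).
$$

If $\beta<1$, take $a$ at angle $\frac\pi4+\frac12\arcsin\beta$ from $v$. By Eq. (5), $vv^\top+\beta aa^\top$ has eigengap $\sqrt{1-\beta^2}$, and its first eigenvector is at angle $\frac12\arcsin\beta$ from $v$. If $\beta>1$, take $a\perp v$. The first eigenvector is then $a$, with eigengap $\beta-1$. In both cases, the Davis–Kahan bound completes the proof. ∎
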